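# Safe Exploration Beyond the Regression Rate using Open-Loop Instability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot must learn an unknown state-dependent disturbance to uniform accuracy $\psi$ from noisy measurements, without hitting any obstacle. Existing methods treat this as regression, which needs time $\psi^{-2-n/\nu}$ for $n$ states and smoothness $\nu$. We determine the local minimax exploration time up to logarithms, and show that it depends on whether the robot contracts without feedback. If it does, the regression rate is optimal. If it can safely visit an unstable motion, then under a condition that Gaussian process samples satisfy almost surely, the regression rate can be beaten. With a constant input matrix of rank $m$, the optimal time is $\psi^{-n/\nu}+\psi^{-2-(n-m)/\nu}$. With a generic state-dependent input matrix, $m\ge2$ and enough smoothness, it is $\psi^{-n/\nu}$, the cost of noise-free interpolation. In that case analytic disturbances are learned in time polylogarithmic in $1/\psi$. The algorithm uses bounded inputs and a single safe trajectory.

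## 1 Introduction

Learning-based control usually divides the work between a controller, which brings the robot safely to informative states, and a regression method, which fits the measurements taken there. Sun et al. (2021) give a representative design for the dynamics $\dot x=f(x)+B(x)u+d(x)$. They estimate the disturbance $d$ by Gaussian process (GP) regression, track planned paths with a contraction metric, and head for the state of largest posterior variance. They measure efficiency by travel time, and ask whether some planning strategy is provably better.

Regression theory appears to leave little room. Estimating a $\nu$-smooth function of $n$ variables to accuracy $\psi$ takes about $\psi^{-2-n/\nu}$ noisy samples, however they are placed. But this bound assumes that a measurement at $x$ reveals only $d(x)$. The state of a robot also remembers the disturbance it has passed through.

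Take a pendulum with a noisy angle sensor. Two maneuvers near the bottom may end in states that the sensor cannot tell apart. Follow each by the same recorded input, which swings the pendulum up and holds it there. The difference then grows exponentially, and a discrepancy $\eta$ becomes visible after time $\log(1/\eta)$. Averaging would take time $\eta^{-2}$.

We turn this observation into a safe algorithm and prove that it is optimal. Up to logarithms, the exploration times are as follows.

| Open-loop dynamics | Input matrix $B$ | Optimal time |
|---|---|---|
| contracting | arbitrary | $\psi^{-2-n/\nu}$ |
| sensitive | constant, of rank $m$ | $\psi^{-n/\nu}+\psi^{-2-(n-m)/\nu}$ |
| sensitive | generic, $m\ge2$ (and $\nu$ large) | $\psi^{-n/\nu}$ |

The paper makes three contributions. First, it shows that a robot with noisy sensors can measure its own flows almost exactly, in unknown coordinates, at polylogarithmic cost. Second, it recovers the true coordinates efficiently with bounded inputs. Third, it proves matching lower bounds for all safe strategies, which identify contraction and symmetry as the reasons for paying $\psi^{-2}$.

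**Related work.** Sun et al. (2021) prove a sample bound $\widetilde O(\psi^{-2n/\omega}+\psi^{-2-n/\omega})$, with a kernel exponent $\omega\le1$, assuming independent samples from a ball. When sample locations can be chosen freely, maximum-variance sampling attains $\widetilde O(\psi^{-2-n/\nu})$ for Matérn kernels (Vakili et al., 2021). This exponent is optimal for regression, even with adaptive sampling (Stone, 1982; Castro et al., 2005; Scarlett et al., 2017).

Koller et al. (2018) guarantee safety during GP learning. Prajapat et al. (2025) also guarantee exploration in finite time without resets, and compare their bound with GP bandit lower bounds. Mania et al. (2020) and Wagenmaker et al. (2023) study active learning of parametric systems with process noise. For uncontrolled differential equations observed in noise, Schötz and Siebel (2024) prove lower bounds of regression type.

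Hung (1995) and Horbelt and Timmer (2003) observed that sensitive dependence can make estimates of finitely many parameters unusually accurate. Our amplification step is also related to feedback coding (Schalkwijk and Kailath, 1966; Elia, 2004) and to the stabilization of unstable orbits by small corrections (Ott et al., 1990). We know of no earlier work that uses this effect to beat nonparametric regression rates, or that determines the resulting optimal exponents.

## 2 Problem setup and notations

We write $\mathcal B(x,\rho)$ for a closed ball and $e_i$ for the standard basis vectors. The constants $C,c>0$ may change from line to line and do not depend on $\psi$ or on the unknown disturbance. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\log(1/\psi)$.

The robot obeys
$$\dot x=f(x)+B(x)u+d(x),\qquad x\in\mathbb R^n,\quad u\in\mathcal U\subset\mathbb R^m. \tag{1}$$
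The functions $f$ and $B=(b_1,\dots,b_m)$ are known, smooth, and bounded with all their derivatives. We put $F=f+d$. The set $\mathcal U$ is a bounded open neighborhood of $0$; after rescaling $B$, it contains the closed unit ball. Inputs are measurable and take values in a compact subset of $\mathcal U$. A trajectory is *safe* if it stays in the free space $\mathcal S$, a known bounded open set.

At times $t=1,2,\dots$ the robot observes
$$\big(x(t),\,d(x(t))\big)+\xi_t,\qquad \xi_t\sim\mathcal N(0,s^2I_{2n})\ \text{i.i.d.},\quad s>0.$$
Sun et al. (2021) let the controller see the exact state. We add noise to the state as well, since otherwise $d$ could be obtained by differentiating the trajectory.

Fix a real $\nu\ge2$. The norm $\|d\|_\nu$ is the maximum of the sup norms of the derivatives of order less than $\nu$ and the Hölder constants, with exponent $\nu-\lceil\nu\rceil+1$, of those of order $\lceil\nu\rceil-1$. The robot knows a coarse model $d_0$ with $\|d_0\|_\nu<L$, and knows that $d$ belongs to
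$$\mathcal D=\{d:\ \|d\|_\nu\le L,\ \|d-d_0\|_\infty\le\psi_0\}.$$
Here $\psi_0$ is small but fixed, so we study the cost of going from a fixed accuracy to accuracy $\psi\to0$. The system with $d=d_0$ is called *nominal*, and $F_0=f+d_0$.

**Assumption 1.** There is $x_0\in\mathcal S$ such that $F_0(x_0)=0$, the matrix $A=DF_0(x_0)$ is Hurwitz, and $(A,B(x_0))$ is controllable.

For small $\psi_0$, every $d\in\mathcal D$ gives a unique zero $x_d$ of $F$ near $x_0$. The robot starts at this *parking state*.

Along a nominal trajectory, let $\Phi(t,t')$ be the transition matrix of the open-loop variational equation
$$\dot\xi=A(t)\xi,\qquad A(t)=DF_0(x(t))+\textstyle\sum_i u_i(t)Db_i(x(t)).$$
A *loop* $\gamma$ is a safe nominal trajectory from $x_0$ to $x_0$, together with its input. Its transition matrix from start to end is $M_\gamma$. These matrices form a semigroup $\mathcal M$.

**Assumption 2.** The set $\mathcal M$ spans $\mathbb R^{n\times n}$.

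The target $\mathcal K$ is any compact set that has $x_0$ in its interior and whose points all lie on loops. Fix $\delta\in(0,1/4]$. A strategy chooses inputs from past observations, possibly at random. The *exploration time* $T(\psi)$ is the least integer $T$ for which some strategy achieves the following for every $d\in\mathcal D$: with probability at least $1-\delta$, it is safe on $[0,T]$ and returns $\hat d$ with $\sup_{\mathcal K}|\hat d-d|\le\psi$.

**Overview of the method.** Parking erases the past, so experiments can be repeated almost exactly. Replaying a recorded input around an unstable loop reveals whether two experiments end at the same state. Together these give the flows of (1) in an unknown chart (Sec. 4). Averaging to accuracy $\psi$ is needed only to relate that chart to the true coordinates (Sec. 5).

## 3 Optimal exploration time

Define
$$\Lambda=\lim_{T\to\infty}\frac1T\log\sup\|\Phi(t+T,t)\|,$$
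where the supremum is over $t\ge0$ and nominal trajectories from $x_0$ that are safe on $[0,t+T]$. The limit exists by submultiplicativity. We use three properties.

- The system is *contracting* if $\Lambda<0$. This holds if it has a uniform contraction metric on $\mathcal S$ with zero feedback gain.
- The system is *sensitive* if $\mathcal M$ is unbounded. This holds if some loop passes through an exponentially unstable equilibrium.
- The matrix $B$ is *$k$-rigid* on a set if, at each point $x$ of the set, the pairs $(V(x),DV(x))$ span $\mathbb R^n\times\mathbb R^{n\times n}$. Here $V$ ranges over the iterated Lie brackets of $b_1,\dots,b_m$ of length at most $k$.

**Theorem 1.** *Let Assumption 1 hold and let $\psi_0>0$ be sufficiently small. As $\psi\to0$,*
$$\widetilde\Omega(\psi^{-n/\nu})\le T(\psi)\le\widetilde O(\psi^{-2-n/\nu}).$$

*(a) If the system is contracting, then $T(\psi)=\widetilde\Theta(\psi^{-2-n/\nu})$.*

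*Suppose instead that the system is sensitive and that Assumption 2 holds.*

*(b) If $B$ is constant and has rank $m$, then*
$$T(\psi)=\widetilde\Theta\big(\psi^{-n/\nu}+\psi^{-2-(n-m)/\nu}\big).$$

*(c) If $B$ is $k$-rigid on $\mathcal K$ and $\nu>k$, then $T(\psi)=\widetilde\Theta(\psi^{-n/\nu})$. If $d$ is also known to extend holomorphically, with a fixed bound, to a fixed complex neighborhood of $\mathcal K$, then time $(\log(1/\psi))^{C}$ suffices.*

*Proof (sketch).* The full proof is in Appendix B. The upper bounds use Secs. 4 and 5. The lower bound $\psi^{-n/\nu}$ counts the bits needed to describe $d$. Under contraction, a small bump in $d$ affects the observations only briefly, so each of $\psi^{-n/\nu}$ bumps costs $\psi^{-2}$ observations.

For constant $B$, there are $\psi^{-(n-m)/\nu}$ small changes of coordinates with disjoint supports that preserve $B$. Each maps trajectories to nearby trajectories with the same input, so instability cannot amplify it. This is the usual ambiguity of state-space realizations (Sussmann, 1977). ∎

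The next result shows that the side conditions are typical. Call the free space *well connected* if there is $H$ with the following property: whenever a nominal trajectory from $x_0$ is safe on $[0,t+H]$, the state $x(t)$ lies on a loop of duration at most $H$.

**Proposition 2.**

*(i) Let $b_1$ have no zero in $\mathcal S$. Let the coordinates of $d_0$ be independent GPs with squared-exponential kernels or Matérn kernels of index greater than $\nu$, cut off outside $\mathcal S$. Almost surely, Assumptions 1 and 2 hold at every zero of $F_0$ in $\mathcal S$ with a Hurwitz Jacobian.*

*(ii) Let $m\ge2$ and $k=2n^2+4n-1$. Among input matrices with $b_1\ne0$ on a given compact set, those that are $k$-rigid on it are open and dense in the $C^\infty$ topology.*

*(iii) If the free space is well connected and $\Lambda>0$, then the system is sensitive.*

The proof is in Appendix C. In a well-connected free space, the two regimes of Theorem 1 therefore cover every $\Lambda\ne0$. Samples of the squared-exponential GP extend to entire functions, so the last statement of Theorem 1(c) applies to them.

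## 4 Replayed tracking inputs and measurement error

Fix $\bar x\in\mathcal K$. By compactness, it suffices to learn $d$ on a ball around $\bar x$ whose radius is independent of $\psi_0$ and $\psi$.

We first choose a small $\rho>0$. We then choose $\psi_0$ so that $\|d-d_0\|_{C^1}\le\rho^2$ on $\mathcal D$, which is possible by interpolation. Finally we let $\psi\to0$. The constants in $O(\rho)$ and $O(\rho^2)$ do not depend on $\rho$.

We use two standard facts about differential equations on a bounded time interval. The endpoint, as a function of the initial state and of parameters entering the input affinely, is locally bounded in $C^\nu$ uniformly over $\mathcal D$. It also differs from the nominal endpoint map by $O(\rho^2)$ in $C^1$. In particular, its derivative is uniformly Lipschitz.

**Repeating an experiment.** Let $\eta=\psi^p$, where $p\ge4$ is fixed. Let $J=\lceil C_0\log(1/\psi)\rceil$, where $C_0$ is large in terms of $p$ and $n$.

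A *program* is an input of duration $O(J)$. Its *ideal trajectory* is the solution of (1) from $x_d$. In all our programs, the ideal trajectory stays within $O(\rho)$ of a fixed finite family of loops and ends within $O(\rho)$ of $x_0$.

To *run* a program, apply $u=0$ for a time in $[C_1J,C_1J+1]$, and then apply the program. Since $A$ is Hurwitz, parking is safe and converges exponentially to $x_d$, uniformly over $\mathcal D$. For large $C_1$, Gronwall's inequality keeps the run within $e^{-J}$ of the ideal trajectory. The run is therefore safe.

To *read* a state $x$ of an ideal trajectory to accuracy $\alpha\ge\eta$, perform $\lceil CJ\alpha^{-2}\rceil$ runs, timed so that this state is reached at an integer time, and average the observations. This takes time $O(J^2\alpha^{-2})$. Conditionally on the past, it gives $(x,d(x))$ within $\alpha$, except with probability $Ce^{-J}$.

We make at most $\psi^{-n-2}J^C$ readings, so all of them are accurate with probability at least $1-\delta$. We argue on this event from now on. Off this event, the strategy aborts if an instruction is undefined or the time budget is exceeded.

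**The chart.** By controllability, there is a linear family of inputs $u_w$ on $[0,1]$, $w\in\mathbb R^n$, that steers $\dot\xi=A\xi+B(x_0)u$ from $0$ to $w$. Split a loop through $\bar x$ into an outbound leg and an inbound leg, with transition matrices $\Phi_{\rm out}$ and $\Phi_{\rm in}$.

Let $\Gamma(z)$ be the state reached from $x_d$ by applying $u_w$ with $w=\Phi_{\rm out}^{-1}(z-\bar x)$, and then the outbound input. Nominally, $\Gamma(\bar x)=\bar x$ and $D\Gamma(\bar x)=I$. Hence
$$\Gamma(z)=z+O(\rho^2),\qquad D\Gamma(z)=I+O(\rho)\qquad\text{on }\mathcal B(\bar x,\rho). \tag{2}$$
The robot can revisit $\Gamma(z)$ at will and return along the inbound leg, although it does not know the map $\Gamma$.

Let $\varphi_0^\tau$ be the flow of $F$, and let $\varphi_i^\tau$ be the flow of $F+b_i$. In the chart these become $\tilde\varphi_i^\tau=\Gamma^{-1}\circ\varphi_i^\tau\circ\Gamma$.

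**Theorem 3.** *Let the system be sensitive and let Assumptions 1 and 2 hold. Given $z\in\mathcal B(\bar x,\rho/2)$, $i\in\{0,\dots,m\}$ and $|\tau|\le\rho^2$, the robot can safely compute $\tilde\varphi_i^\tau(z)$ within $\eta$ in time $J^{O(1)}$.*

*Proof (sketch).* The full proof is in Appendix A. The desired point is the parameter for which two programs have the same endpoint. We extend the first program by $J$ turns of an unstable loop, choose a small tracking correction at each turn, and record the input. We replay that input after the second program, without feedback. Once the discrepancy has grown to size $J^{-O(1)}$, a cheap reading is enough to halve it. ∎

Negative times are allowed in Theorem 3. The next section relies on this.

## 5 Algorithm

We describe the algorithm for Theorem 1(b), so $B$ is constant of rank $m$. The other upper bounds are simpler and appear in Appendix B.

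A *slice* is a translate of the range of $B$. Put $\rho_1=c\rho$, with $c$ small in terms of $B$. Let $h=2^{-Q}\rho_1$ and $\varepsilon=Qh^\nu$, where $Q$ is the least positive integer for which $\varepsilon\le c'\psi$, and $c'$ is a small constant. Then $\varepsilon\asymp\psi$ and $h=\widetilde\Theta(\psi^{1/\nu})$.

The *roots* are the points $z=\bar x-\frac{\rho_1}{2}B\mathbf 1+q$, where $q$ ranges over a grid of mesh $h$ in the ball of radius $\rho_1$ in $(\operatorname{range}B)^\perp$.

> **Algorithm 1: Exploration by slices.**
> For each chart in a finite cover of $\mathcal K$, and each root $z$:
> 1. Transport $z$ and a small frame at $z$ to a grid in its slice.
> 2. Express the drift at every grid point in the transported frame.
> 3. Read the position of the root, and read $d$ at no more than $n$ grid points.
> 4. Deduce the position and disturbance at every grid point.
>
> Return a member of $\mathcal D$ that fits all the deduced values within their error bounds.

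**Move along a slice.** Bounded inputs need not allow motion along $b_i$. But $b_i=(F+b_i)-F$, and Theorem 3 evaluates the flows of both terms for either sign of time.

We use the following splitting theorem (Yoshida, 1990; Hairer et al., 2006, Secs. II.4–II.5). For every order $N$, there is a fixed finite composition of the flows of two smooth fields $V,V'$, for times that are fixed real multiples of $\tau$, which equals the time-$\tau$ flow of $V+V'$ up to $O(\tau^{N+1})$. Take $N=\lceil\nu\rceil$, and let $\Psi_i^\tau$ be this composition for $V=F+b_i$ and $V'=-F$. A *step* evaluates $\Gamma^{-1}\circ\Psi_i^\tau\circ\Gamma$ within $O(\eta)$, by boundedly many calls to Theorem 3.

**Share the work.** Arrange $W=\{0,h,\dots,(2^Q-1)h\}^m$ in a tree rooted at $0$. For $v\neq0$, let $2^j$ be the largest power of two dividing all coordinates of $v/h$. Let $i$ be the first index for which $v_i/(2^jh)$ is odd. The parent of $v$ is $v-2^jhe_i$, and this edge has *level* $j$.

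Traverse such an edge by $4^j$ steps in direction $i$, each with $\tau=2^{-j}h$. Starting from $z$, this assigns a point $z_v$ to every $v\in W$. Starting from $z+\varepsilon e_\ell$, it assigns points $z_v^\ell$, for $\ell=1,\dots,n$.

**Express the drift in the frame.** Let $Z_v$ be the matrix with columns $(z_v^\ell-z_v)/\varepsilon$. Using Theorem 3, compute
$$a_v=Z_v^{-1}\,\frac{\tilde\varphi_0^{\varepsilon}(z_v)-z_v}{\varepsilon}.$$
Appendix B shows that there is an unknown matrix $X$, the same for the whole slice, such that
$$\Gamma(z_v)=\Gamma(z)+Bv+O(\varepsilon),\qquad F(\Gamma(z_v))=Xa_v+O(\varepsilon). \tag{3}$$

**Calibrate the slice.** Among the $a_v$, choose a basis $a_{v_1},a_{v_2},\dots$ of their span with maximal volume. This is a barycentric spanner (Awerbuch and Kleinberg, 2004): by Cramer's rule, $a_v=\sum_i c_{v,i}a_{v_i}$ with $|c_{v,i}|\le1$. By (3),
$$F(\Gamma(z_v))=\sum_i c_{v,i}F(\Gamma(z_{v_i}))+O(\varepsilon). \tag{4}$$
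Read $\Gamma(z)$ and the values $d(\Gamma(z_{v_i}))$ to accuracy $\varepsilon$. Since $f$ is known, (3) and (4) give every position $\Gamma(z_v)$ and every value $d(\Gamma(z_v))$ within $O(\varepsilon)$. Thus at most $n+1$ expensive readings serve an entire slice.

## 6 Example

Consider the damped pendulum
$$\dot x=\begin{pmatrix}x_2\\-\sin x_1-x_2\end{pmatrix}+\begin{pmatrix}0\\1\end{pmatrix}u+d(x),\qquad |u|<2,$$
with $f$ cut off outside $\mathcal S$. Take $d_0=0$ and $\nu=2$, and let $\mathcal K$ be a small ball around $x_0=0$. Assumption 1 holds.

**Confined pendulum.** If obstacles keep $|x_1|$ small, then $A(t)$ stays close to $A$ and the system is contracting. Theorem 1(a) gives $T(\psi)=\widetilde\Theta(\psi^{-3})$.

**Free pendulum.** Suppose $\mathcal S$ contains $[0,\pi]\times\{0\}$. A loop can rise slowly to the upright position, wait there, and return. The system is therefore sensitive.

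To check Assumption 2, note that $A$ has nonreal eigenvalues. The span of $\mathcal M$ is thus a vector space over the field $\mathbb R[A]\cong\mathbb C$. On this field, bounded determinant implies bounded norm. But $\mathcal M$ is unbounded, and its determinants are at most $1$ by Liouville's formula. The span is therefore larger than $\mathbb R[A]$, so it has real dimension four.

Theorem 1(b) now gives $T(\psi)=\widetilde\Theta(\psi^{-5/2})$. The target and the sensors are the same in both cases. Access to the upright position alone improves the exponent for learning near the bottom.

## 7 Discussion and Future Work

Planning can improve the exponent of safe exploration, and open-loop contraction prevents such an improvement. The result has several limits.

- The dynamics are deterministic, as in Sun et al. (2021). With process noise of fixed size, we expect the regression rate to return as $\psi\to0$. We have not determined the crossover.
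- Theorem 1 is a local minimax statement. It applies around almost every GP sample in the stated regimes, but its lower bounds are not averages over the prior. The cost of obtaining the coarse model is not included.
- Systems that are neither contracting nor sensitive remain open, as do sensitive systems whose input matrix is neither constant nor rigid.
- The logarithmic factors are large, and we make no claim about performance at moderate accuracy.

## Appendix A. Proof of Theorem 3

Put $r=J^{-2n}$. Every reading in this proof has an accuracy parameter of at least $r^3$, and so takes time $J^{O(1)}$.

We use the following form of the contraction principle. Suppose $\|DG-I\|\le1/4$ on $\mathcal B(\zeta_0,R)$ and $|G(\zeta_0)-y|\le R/4$. Then $G(\zeta)=y$ has a unique solution $\zeta^*$ in this ball. Iterate $\zeta\leftarrow\zeta-(G(\zeta)-y)$ from $\zeta_0$, with evaluation errors at most $\alpha\le R/4$. Each iteration satisfies
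$$|\zeta_{\rm new}-\zeta^*|\le|\zeta-\zeta^*|/4+\alpha.$$
The iterates stay in the ball and come within $2\alpha$ of $\zeta^*$ after $O(\log(1/\alpha))$ iterations.

**Step 1: choice of loops.** By Assumption 2, there are loops $\gamma_1,\dots,\gamma_{n^2}$ such that the matrices $e^AM_{\gamma_\ell}$ form a basis. Since $\mathcal M$ is unbounded, there are $\ell$ and a loop $\gamma$ with $|\operatorname{tr}(e^AM_{\gamma_\ell}M_\gamma)|>2n$. Concatenation gives a loop $\gamma_*$ for which $e^AM_{\gamma_*}$ has spectral radius greater than $2$. These loops are fixed before $\rho$ is chosen.

For a loop $\gamma$, let $P_\gamma(x,w)$ be the state reached from $x$ by the input of $\gamma$ followed by $u_w$. When $x-x_0$ and $w$ are $O(\rho)$,
$$D_xP_\gamma=e^AM_\gamma+O(\rho),\qquad D_wP_\gamma=I+O(\rho).$$
Suppose a program has ideal endpoint $y=x_0+O(\rho)$. We can read $x_d$, and we can read $P_\gamma(y,w)$ by extending the program. The iteration above therefore finds $w=O(\rho)$ with $|P_\gamma(y,w)-x_d|\le r$ in time $J^{O(1)}$. We call this *recentering with $\gamma$*.

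Write $P=P_{\gamma_*}$, and let $w_d=O(\rho)$ solve $P(x_d,w_d)=x_d$.

**Step 2: an equation between endpoints.** Let $R_{\rm in}$ be the endpoint map of the inbound input, and let $\tau_\pm=\max(\pm\tau,0)$. Set
$$y=R_{\rm in}\big(\varphi_i^{\tau_+}(\Gamma(z))\big),\qquad E(\zeta)=R_{\rm in}\big(\varphi_i^{\tau_-}(\Gamma(\zeta))\big).$$
Both are ideal endpoints of programs. The desired point $\zeta^*=\tilde\varphi_i^\tau(z)$ solves $E(\zeta^*)=y$.

On $\mathcal B(z,\rho/2)$ we have $DE=\Phi_{\rm in}+O(\rho)$, and $E(z)-y=O(\rho^2)$. The iteration applied to $\Phi_{\rm in}^{-1}E$ thus gives a point within $r^2$ of $\zeta^*$.

**Step 3: recording.** For each $\ell$, recenter $y$ once with $\gamma_\ell$ and then $J$ times with $\gamma_*$. This produces ideal states $y_{\ell,0},\dots,y_{\ell,J}\in\mathcal B(x_d,r)$. Since $w\mapsto P(x_d,w)$ is bi-Lipschitz, every correction used with $\gamma_*$ is within $Cr$ of $w_d$.

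Freeze all these inputs. Let $E_{\ell,j}(\zeta)$ be the state corresponding to $y_{\ell,j}$ when they are applied from $E(\zeta)$ instead of $y$. For $|\zeta-\zeta^*|\le r^2$,
$$E_{\ell,0}(\zeta)-y_{\ell,0}=(N_\ell+O(\rho))(\zeta-\zeta^*),\qquad N_\ell=e^AM_{\gamma_\ell}\Phi_{\rm in}. \tag{5}$$
The known matrices $N_\ell$ form a basis. Hence, for a matrix $Z\ne0$ and a vector $\xi\ne0$, some $ZN_\ell\xi$ is nonzero. By compactness,
$$\sum_\ell|ZN_\ell\xi|^2\ge c\|Z\|^2|\xi|^2, \tag{6}$$
with $c$ independent of $\rho$.

**Step 4: the gain of the loop.** Take one recorded correction $w$ used with $\gamma_*$. Let $x^j$ be the state reached from $x_d$ by $u_{re_j}$, so that $x^j-x_d=r(e_j+O(\rho))$. Read $x_d$, $x^j$, $P(x_d,w)$ and $P(x^j,w)$ to accuracy $r^2$. Finite differences give a known matrix $M$ with
$$\|M-D_xP(x_d,w_d)\|\le Cr.$$
For small $\rho$, its spectral radius $\lambda$ is at least $2$.

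We claim that if $j\le J$ and all of $M_1,\dots,M_j$ are within $Cr$ of $M$, then
$$\|M_j\cdots M_1-M^j\|\le (C/J)\|M^j\|. \tag{7}$$
Schur triangularization gives $\|M^t\|\le CJ^{n-1}\lambda^t$ for $0\le t\le J$. Expand the product in the differences $M_t-M$. There are at most $J^q$ terms with $q$ such factors, and each has norm at most $(Cr)^q(CJ^{n-1})^{q+1}\lambda^j$. The sum over $q\ge1$ is at most $CJ^{2n-1}r\lambda^j=C\lambda^j/J$. Since $\lambda^j\le\|M^j\|$, this proves (7).

**Step 5: halving the error.** Suppose we know $\zeta$ with $|\zeta-\zeta^*|\le\Delta$, where $\eta\le\Delta\le r^2$. Let $j\ge0$ be the least index with $\Delta\|M^j\|\ge r^2$. Then $j\le J$, because $2^J\eta\ge1$. Also $\Delta\|M^t\|\le Cr^2$ for all $t\le j$.

We show by induction that $|E_{\ell,t}(\zeta)-y_{\ell,t}|\le r$ for $t\le j$. The case $t=0$ follows from (5). If the bound holds before index $t$, the integral mean value formula gives
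$$E_{\ell,t}(\zeta)-y_{\ell,t}=M_t\cdots M_1\big(E_{\ell,0}(\zeta)-y_{\ell,0}\big),$$
with every factor within $Cr$ of $M$. By (5) and (7), the right side has norm at most $Cr^2\le r$. This completes the induction. In particular, the replayed programs, stopped at turn $j$, stay near the fixed loops as required in Sec. 4.

At $t=j$, the same formula gives
$$E_{\ell,j}(\zeta)-y_{\ell,j}=M^jN_\ell(\zeta-\zeta^*)+O\big((\rho+1/J)\,\Delta\|M^j\|\big).$$
Read both states on the left, for every $\ell$, to accuracy $r^3\le r\Delta\|M^j\|$. By (6), least squares recovers $\zeta-\zeta^*$ within $C(\rho+1/J+r)\Delta$. This is at most $\Delta/2$ for small $\rho$ and large $J$.

After $O(J)$ repetitions of Step 5, the error is at most $\eta$. The total time is $J^{O(1)}$. ∎

## Appendix B. Proof of Theorem 1

### B.1 Upper bounds

Safety and the success probability were established in Sec. 4. It remains to bound the error and the time.

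We use a standard sampling inequality (cf. Wendland, 2005). Suppose $\|e\|_\nu\le2L$, and $|e|\le\alpha$ on a set that comes within $Ch$ of every point of a fixed ball. Then, for small $h$,
$$|e|\le C'(\alpha+h^\nu)\quad\text{on the concentric ball of half the radius.} \tag{8}$$
To see this, replace $e$ on $\mathcal B(x,C''h)$ by its Taylor polynomial at $x$, with error $O(h^\nu)$. For large $C''$, Markov's polynomial inequality bounds the polynomial on this ball by twice its maximum over the sample points in it.

We apply (8) to $\hat d-d$, where $\hat d\in\mathcal D$ fits the data. Since $d$ is Lipschitz, an error in a sample position can be absorbed into the error in its value.

**The general bound.** Take a grid of mesh $h=c\psi^{1/\nu}$ in $\mathcal B(\bar x,\rho)$, and read each $\Gamma(z)$ and $d(\Gamma(z))$ to accuracy $c\psi$. By (2) and (8), this learns $d$ on $\mathcal B(\bar x,\rho/4)$. The time is $\widetilde O(\psi^{-2-n/\nu})$.

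**Constant $B$.** We first show that
$$|\Psi_i^\tau(x)-x-\tau b_i|+\|D\Psi_i^\tau(x)-I\|\le C|\tau|^\nu. \tag{9}$$
All intermediate points of the composition are within $C|\tau|$ of $x$. In that neighborhood, $F$ differs from its Taylor polynomial at $x$ of degree $\lceil\nu\rceil-1$ by $O(|\tau|^\nu)$, and the derivatives differ by $O(|\tau|^{\nu-1})$. The total flow time is $O(|\tau|)$. So replacing $F$ by this polynomial changes $\Psi_i^\tau(x)$ and $D\Psi_i^\tau(x)$ by $O(|\tau|^\nu)$.

For the polynomial field, the splitting error is smooth in $\tau$, in the initial point, and in the bounded coefficients. It is $O(\tau^{N+1})$ at every nearby initial point, so the same holds for its derivative in the initial point. This proves (9).

A path from the root of the tree has at most $m$ edges of each level. On an edge of level $j$, the sum of $\tau^\nu$ is $4^j(2^{-j}h)^\nu\le h^\nu$, because $\nu\ge2$. Along any path, therefore, $\sum\tau^\nu\le m\varepsilon$ and there are $O(h^{-2})$ steps. Since $p\ge4$, we have $h^{-2}\eta=O(\varepsilon^2)$.

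By (9), each step changes the true position by $\tau b_i+O(\tau^\nu+\eta)$. Summing proves the first part of (3). Together with (2), it also shows inductively that all points stay in $\mathcal B(\bar x,\rho/2)$, where Theorem 3 applies.

Now consider the true displacement $\xi$ between the chains started at $z+\varepsilon e_\ell$ and at $z$. Initially $|\xi|\le2\varepsilon$. By (9), each step changes $\xi$ by $O(\tau^\nu|\xi|+\eta)$, so its total change along a path is $O(\varepsilon^2)$. Let $X=I+O(\rho)$ be the matrix with columns $(\Gamma(z+\varepsilon e_\ell)-\Gamma(z))/\varepsilon$. Since $\Gamma$ is bi-Lipschitz and $D\Gamma$ is Lipschitz,
$$D\Gamma(z_v)Z_v=X+O(\varepsilon).$$
In particular, $Z_v^{-1}$ and $a_v$ are bounded. The definition of $a_v$ gives
$$D\Gamma(z_v)Z_va_v=F(\Gamma(z_v))+O(\varepsilon+\eta/\varepsilon).$$
These two equations prove the second part of (3).

Next we check that the samples fill a ball. Let the root parameter $q$ and the vector $v\in[0,\rho_1]^m$ vary continuously. The map $z+Bv\mapsto\Gamma(z)+Bv$ is well defined and Lipschitz on a ball $\mathcal B(\bar x,c\rho)$, and it moves points by $O(\rho^2)$. By Brouwer's theorem, its image contains $\mathcal B(\bar x,c\rho/2)$. The samples are thus $O(h)$-dense in that ball. By (8), the error on $\mathcal B(\bar x,c\rho/4)$ is at most $\psi$ if $c'$ is small.

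Finally, there are at most $2^{m(Q-j)}$ edges of level $j$. One traversal of the tree takes at most
$$\sum_{j<Q}2^{m(Q-j)}4^j\le Q\,2^{Q\max(m,2)}$$
steps. Including calibration, a slice costs $\widetilde O(h^{-m}+h^{-2}+\psi^{-2})$. There are $O(h^{-(n-m)})$ slices, and $h^{-2}=\widetilde O(\psi^{-1})$. The total time is $\widetilde O(\psi^{-n/\nu}+\psi^{-2-(n-m)/\nu})$.

**Rigid $B$.** For a vector field $V$, write $\tilde V=(D\Gamma)^{-1}(V\circ\Gamma)$. Difference quotients of the flows in Theorem 3, with time step $\sqrt\eta$, give $\tilde F$ and the $\tilde b_i$ within $O(\sqrt\eta)$.

The fields $\tilde b_i$ are bounded in $C^{\nu-1}$, and $\nu-1>k-1$. Finite differences with step $\eta^{1/(2k)}$ therefore give their derivatives up to order $k-1$ within $O(\eta^\kappa)$. Here $\kappa>0$ depends only on $\nu$ and $k$. Lie brackets commute with changes of coordinates. So, for any bracket $V$ of length at most $k$, we can evaluate $\tilde V$ within $O(\eta^\kappa)$ in time $J^{O(1)}$.

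Let $x\in\mathcal B(\bar x,\rho/4)$. By rigidity, there is a known linear combination $V_x$ of these brackets, with bounded coefficients, such that $V_x(x)=0$ and $DV_x(x)=I$. With $z^*=\Gamma^{-1}(x)$, (2) gives
$$\tilde V_x(z)=(I+O(\rho))(z-z^*).$$
The iteration $z\leftarrow z-\tilde V_x(z)$, started at $z=x$, thus finds $\Gamma^{-1}(x)$ within $O(\eta^\kappa)$ in $O(J)$ iterations. For $x\in\mathcal B(\bar x,\rho/8)$, another finite difference gives $D(\Gamma^{-1})(x)$ within $O(\eta^{\kappa/2})$. We then evaluate
$$d(x)=\big[D(\Gamma^{-1})(x)\big]^{-1}\tilde F(\Gamma^{-1}(x))-f(x).$$
For large fixed $p$, this gives $d(x)$ within $\psi^2$ in polylogarithmic time.

A grid of mesh $c\psi^{1/\nu}$ and (8) now give the bound $\widetilde O(\psi^{-n/\nu})$. In the holomorphic case, use tensor Chebyshev interpolation of degree $O(\log(1/\psi))$ on a small cube around $\bar x$. Its error decays exponentially in the degree, and its Lebesgue constant is polylogarithmic. So $O(\log^n(1/\psi))$ evaluations suffice.

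### B.2 Lower bounds

Let $h=C\psi^{1/\nu}$ with $C$ large. In a ball inside $\mathcal K\setminus\{x_0\}$, place $N\asymp h^{-n}$ rescaled smooth vector-valued bumps $g_j$, with disjoint supports of radius $h$ and height $3\psi$. For small $\psi$, all the functions $d_0+\sum_j\omega_jg_j$ with $\omega\in\{0,1\}^N$ belong to $\mathcal D$.

**The general bound.** Choose $\omega$ uniformly. A successful strategy identifies $\omega$, so by Fano's inequality the observations carry at least $cN$ nats about it. Velocities are bounded, so up to time $T$ each noiseless output has norm at most $C(1+T)$. The Gaussian capacity bound then limits each observation to $C\log(2+T)$ nats, conditionally on the past. Hence $T\log(2+T)\ge c\psi^{-n/\nu}$.

The other two bounds use the following lemma.

**Lemma 4.** *Let $d_1,\dots,d_N\in\mathcal D$ satisfy $\sup_{\mathcal K}|d_j-d_0|>2\psi$. For a common input, let $o_j(t)$ be the noiseless output under $d_j$. Suppose that*
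$$\sum_{j=1}^N|o_j(t)-o_0(t)|^2\le C\psi^2$$
*whenever the nominal trajectory is safe on $[0,t]$. Then $T(\psi)\ge cNs^2\psi^{-2}$.*

*Proof.* Take a successful strategy of duration $T$. Stop it if the nominal trajectory generated by its inputs leaves $\mathcal S$. This rule depends only on the inputs, so it can be applied under every $d_j$. Let $\mathbb P_j$ be the law of the stopped experiment.

Consider the event that the strategy is not stopped and $\sup_{\mathcal K}|\hat d-d_0|\le\psi$. It has probability at least $3/4$ under $\mathbb P_0$ and at most $1/4$ under each other $\mathbb P_j$. Pinsker's inequality gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\ge1/2$. On the other hand, the chain rule and the hypothesis give $\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le CT\psi^2/(2s^2)$. ∎

**Contracting systems.** Take $d_j=d_0+g_j$. Its parking state is still $x_0$. For a common input, let $x(t)$ be the nominal trajectory and let $x(t)+\xi_j(t)$ be the trajectory under $d_j$. Then
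$$\dot\xi_j=A(t)\xi_j+g_j(x(t))+O\big(|\xi_j|^2+(\psi/h)|\xi_j|\big).$$
While $x$ is safe, $\Lambda<0$ gives $\|\Phi(t,t')\|\le Ce^{-2c(t-t')}$. As long as $|\xi_j|\le\sqrt\psi$, the remainder is $o(1)|\xi_j|$. Variation of constants and Gronwall's inequality then give
$$|\xi_j(t)|\le C\int_0^te^{-c(t-t')}|g_j(x(t'))|\,dt'.$$
The right side is $O(\psi)$, so this bound persists while $x$ is safe.

The supports are disjoint, so $\sum_j|g_j|\le3\psi$. Hence $\sum_j|\xi_j(t)|\le C\psi$, and so $\sum_j|o_j(t)-o_0(t)|\le C\psi$. Lemma 4 gives $T(\psi)\ge c\psi^{-2-n/\nu}$.

**Constant $B$ with $m<n$.** Let $\pi$ be the orthogonal projection onto $(\operatorname{range}B)^\perp$. Since $A$ is invertible, there are a unit vector $v\perp\operatorname{range}B$ and a ball in $\mathcal K$ on which $v\cdot F_0\ge c$.

For a new scale $h$, choose $N\asymp h^{-(n-m)}$ points $x_j$ in this ball whose projections are $3h$-separated. Let $\chi$ be a smooth function on $(\operatorname{range}B)^\perp$, supported in the unit ball, with $\chi(0)=0$ and $\nabla\chi(0)=v$. Define
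$$\chi_j(x)=c_1h^{\nu+1}\chi\big(\pi(x-x_j)/h\big),\qquad H_j(x)=x+\chi_j(x)b_1.$$
Since $\pi B=0$, we have $H_j^{-1}(x)=x-\chi_j(x)b_1$ and $DH_j\,B=B$. Set $d_j=(DH_j\,F_0)\circ H_j^{-1}-f$, that is,
$$d_j=d_0\circ H_j^{-1}+(f\circ H_j^{-1}-f)+\big((\nabla\chi_j\cdot F_0)\,b_1\big)\circ H_j^{-1}.$$

We have $\|\chi_j\|_{\nu+1}\le Cc_1$. The chain and product rules give $\|d_j\|_\nu\le\|d_0\|_\nu+Cc_1$, which is at most $L$ for small $c_1$. Also $\|d_j-d_0\|_\infty=O(h^\nu)$, and
$$d_j(x_j)-d_0(x_j)=c_1h^\nu\,(v\cdot F_0(x_j))\,b_1.$$
Taking $h=C\psi^{1/\nu}$ with $C$ large makes the norm of this vector exceed $2\psi$.

For every input, the trajectory under $d_j$ is exactly $H_j(x(t))$, starting from its parking state $H_j(x_0)$. Thus $|o_j(t)-o_0(t)|\le C\psi$. Moreover, the difference vanishes unless $|\pi(x(t)-x_j)|\le h$, which holds for at most one $j$. Lemma 4 gives $T(\psi)\ge c\psi^{-2-(n-m)/\nu}$.

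**Constant $B$ with $m=n$.** Take the single alternative $d_1(x)=F_0(x-C\psi e_1)-f(x)$. It belongs to $\mathcal D$ for small $\psi$. Since $A$ is invertible, $|d_1(x_0)-d_0(x_0)|>2\psi$ for large $C$. Its trajectories are the nominal ones translated by $C\psi e_1$. Lemma 4 gives $T(\psi)\ge c\psi^{-2}$.

Together with the general lower bound and Sec. B.1, these estimates prove Theorem 1. ∎

## Appendix C. Proof of Proposition 2

**(i)** The samples are almost surely $C^2$ with finite norm $\|\cdot\|_\nu$. Let $x_0$ be a zero with Hurwitz Jacobian $A$, and put $b=b_1(x_0)$. For all $A$ outside a Lebesgue null set, the eigenvalues $\lambda_i$ are distinct and $(A,b)$ is controllable. Assume this for now.

The complex span $\mathcal A$ of $\mathcal M$ is an algebra. It contains every $e^{tA}$ with $t>0$, and hence the rank-one spectral projections $\Pi_i$ of $A$. Put
$$p(\mu)=\det(\mu I-A),\qquad q(\mu)=\operatorname{adj}(\mu I-A)\,b.$$
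The vector $q(\mu)$ never vanishes. This is clear away from the spectrum, and $q(\lambda_i)=p'(\lambda_i)\Pi_ib\ne0$ by controllability.

For $g\in C_c^\infty(0,1)$, the functions $u=p(\partial_t)g$ and $\xi=q(\partial_t)g$ solve $\dot\xi=A\xi+bu$ with zero endpoints. By the implicit function theorem, for small $\sigma$ there is $w(\sigma)=o(\sigma)$ such that the input $\sigma ue_1+u_{w(\sigma)}$ generates a loop. Differentiating its transition matrix at $\sigma=0$ shows that
$$e^A\int_0^1e^{-tA}\Big(D^2F_0(x_0)[\xi(t)]+u(t)Db_1(x_0)\Big)e^{tA}\,dt\in\mathcal A.$$
Multiply by $\Pi_i$ on the left and $\Pi_j$ on the right, and integrate by parts. With $\mu=\lambda_i-\lambda_j$, and $g$ chosen so that $\int e^{-\mu t}g\ne0$, we obtain
$$\Pi_i\Big(D^2F_0(x_0)[q(\mu)]+p(\mu)Db_1(x_0)\Big)\Pi_j\in\mathcal A. \tag{10}$$
If all $n^2$ matrices in (10) are nonzero, they form a basis, and Assumption 2 holds.

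Since $q(\mu)\ne0$, each matrix in (10) is a nonconstant affine function of $D^2F_0(x_0)$. For each $x$, the exceptional values of $(DF_0(x),D^2F_0(x))$ therefore form a Lebesgue null set $\mathcal N_x$.

By the weighted Kac–Rice formula (Azaïs and Wschebor, 2009, Ch. 6), the expected number of zeros with exceptional derivatives is
$$\int_{\mathcal S}\mathbb E\Big[\,|\det DF_0(x)|\;\mathbf 1\{(DF_0(x),D^2F_0(x))\in\mathcal N_x\}\ \Big|\ F_0(x)=0\Big]\,p_x(0)\,dx,$$
where $p_x$ is the density of $F_0(x)$. The spectral densities of the kernels are positive, so the distinct derivatives of order at most two at $x$ form a nondegenerate Gaussian vector. The integrand is therefore zero.

**(ii)** This is a transversality argument in the manner of Lobry (1972). Rigidity is an open condition and does not depend on coordinates. By a finite cover, it suffices to prove density on a compact set in a chart where $b_1=\partial_1$.

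In this chart, $\operatorname{ad}_{b_1}^{2j}b_2=\partial_1^{2j}b_2$. Take $0\le j<n^2+2n$; these brackets have length at most $k$. Their values and first derivatives form a matrix of size $(n^2+n)\times(n^2+2n)$, whose entries are distinct partial derivatives of the components of $b_2$.

Add to $b_2$ a polynomial field of degree at most $k$, cut off outside a neighborhood of the compact set. At each point, the matrix is then a surjective affine function of the polynomial's coefficients. The rank-deficient matrices form a finite union of manifolds of codimension at least $n+1$. By parametric transversality, almost every polynomial avoids them at all points. This proves density.

**(iii)** If $\Lambda>0$, there are arcs of safe trajectories from $x_0$ with arbitrarily large transition matrices. Remove the last $H$ units of time from such an arc. Both of its ends then lie on loops of duration at most $H$, so pieces of those loops complete it to a loop. Transition matrices over time at most $H$, and their inverses, are uniformly bounded. These changes thus alter the norm by a bounded factor, and $\mathcal M$ is unbounded. ∎
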